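# The Price of Computing with Incomplete Context Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an incomplete context tree, any subset of the children of a node may share the parameter of that node. On an alphabet of $a$ letters, the known recursions for weighting or selecting such trees examine $2^a$ subsets per node. We ask how much of this cost an oracle inequality requires. For every sample and every penalty, we find a tree whose penalized log-loss is at most that of any other tree charged $1+\epsilon$ times the penalty. The running time is a fixed polynomial multiplied by $\exp\exp(O(1/\epsilon))$. Exact selection is NP-hard, and under the exponential time and small-set expansion hypotheses the double exponential is necessary. The least inflation of the penalty attainable in polynomial time from $N$ samples is then of order $1/\log\log N$. We also show that the Gibbs mixture of incomplete trees is hard to evaluate even roughly, whereas a modified mixture attains the known risk bound, up to a factor $1+\epsilon$ in the remainder, in polynomial time for each fixed $\epsilon$.**

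***Index Terms*—Approximation scheme, context-tree weighting, incomplete tree, large alphabet, model selection, oracle inequality.**

## I. Introduction

SUPPOSE that in some text the preceding symbol rarely matters, but that a few particular symbols strongly influence what follows them. A complete context tree must either ignore these exceptions or give a distribution to each of the $a$ symbols. The *incomplete* trees studied by Vert [1] give a node to each exception and pool the other symbols at the parent. This can divide the number of parameters by a factor of order $a$.

The saving has a computational cost. Complete trees are weighted [2] or selected [3] through one binary decision per node. With incomplete trees each node must choose a subset of the alphabet. Vert points out that his weighting recursion has $2^a$ terms per node, and the selection recursion he offers instead maximizes over the same subsets [1, Sec. VIII]. These models are thus hardest to use on the alphabets where they help most.

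We ask whether this cost is necessary. Let $L(\mathcal S)$ be the negative maximum log-likelihood of a tree $\mathcal S$, and let $\kappa>0$ be a penalty per node. Our main result (Theorem 2) is a deterministic algorithm whose output $\hat{\mathcal S}$ satisfies

$$L(\hat{\mathcal S})+\kappa|\hat{\mathcal S}|\le \min_{\mathcal S}\{L(\mathcal S)+(1+\epsilon)\kappa|\mathcal S|\}. \tag{1}$$

It runs in time $\exp\exp(O(1/\epsilon))$ times a fixed polynomial in the sample size, the depth, and $a$. Nothing is assumed about the sample. The likelihood has coefficient exactly one in (1), which matters because $L$ typically grows linearly with the sample size. Theorem 3 shows, under two complexity hypotheses, that the doubly exponential dependence on $\epsilon$ is optimal.

The answer is different for aggregation. Under the exponential time hypothesis, the Gibbs estimator of [1] requires time exponential in $a$ (Theorem 4). Nevertheless, a mixture that may cut each pool into a few pieces attains the risk bound of [1, Theorem 4], with the remainder multiplied by $1+\epsilon$, using $a^{O(1/\epsilon)}$ terms per node (Theorem 5).

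Trees with incomplete nodes also appear in Bühlmann and Wyner [4], where they are pruned by local tests, and in Martín *et al.* [5]. The exact recursions for general rooted trees [6] and for parsimonious context trees [7] are exponential in the number of children. We know of no earlier subexponential algorithm satisfying (1).

The problem at one node is a Kullback–Leibler clustering problem with one center and penalized outliers. Without outliers, such clustering has a logarithmic approximation [8], has approximation schemes when probabilities are bounded away from zero [9], and is APX-hard for many centers [10]. The errors of these algorithms are proportional to the clustering cost. Inequality (1) needs an error proportional to the number of outliers alone, with no lower bound on the probabilities. We borrow two ideas: enumerating a net in a low-dimensional subspace, from Frieze and Kannan [11] and Drineas *et al.* [12], and weighting over intervals of contexts, from Willems *et al.* [13].

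Section II fixes the notation. Section III proves a covering theorem for a single node, from which Section IV derives (1). Section V contains the matching lower bound, and Section VI treats aggregation.

## II. Definitions and Framework

### A. Tree Models

Let $\mathcal A=\{1,\dots,a\}$ with $a\ge2$. A sample consists of $N$ pairs $z_i=(x_i,y_i)\in\mathcal A^D\times\mathcal A$. A *tree* is a nonempty set of strings closed under taking suffixes. Its root is the empty string $\lambda$, and the possible children of $s$ are the strings $is$ with $i\in\mathcal A$. The class of trees of depth at most $D$ is $\mathcal C_D$.

The *cell* of $s\in\mathcal S$ is the set of $x\in\mathcal A^D$ whose longest suffix in $\mathcal S$ is $s$. The children of $s$ that are absent from $\mathcal S$ form the *pool* of $s$. The conditional distribution $P_{\mathcal S,\theta}$ predicts with a distribution $\theta_s$ on the cell of $s$. Logarithms are natural, and

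$$L(\mathcal S)=\min_\theta\sum_{i=1}^N\log\frac1{P_{\mathcal S,\theta}(y_i\,|\,x_i)},\qquad J_\kappa(\mathcal S)=L(\mathcal S)+\kappa|\mathcal S|.$$

Akaike's penalty $\kappa=a-1$ is the parameter cost in [1, Theorem 1]. The Bayesian information criterion uses $\kappa=\frac{a-1}2\log N$.

### B. Counts and Divergences

For a nonnegative vector $c$ indexed by $\mathcal A$, let $|c|=\sum_yc(y)$ and $H(c)=\sum_yc(y)\log(|c|/c(y))$, with $H(0)=0$. Then $L(\mathcal S)$ is the sum of $H$ over the letter counts of the cells.

Given nonzero count vectors $c_1,\dots,c_m$, we write $n_i=|c_i|$ and $p_i=c_i/n_i$. A set used as a subscript denotes a sum, as in $c_P=\sum_{i\in P}c_i$, except that $p_P=c_P/n_P$. For every distribution $\theta$,

$$\sum_{i\in P}\big[H(c_i)+n_i\mathrm{KL}(p_i\|\theta)\big]=H(c_P)+n_P\mathrm{KL}(p_P\|\theta), \tag{2}$$

since both sides equal $-\sum_yc_P(y)\log\theta(y)$.

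Let $\psi(x)=x\log x-x+1$, so that $\mathrm{KL}(p\|q)=\sum_yq(y)\psi(p(y)/q(y))$. For $x\ge0$ and $T\ge1$,

$$(x-T)_+\log T\le\psi(x)\le(x-1)^2. \tag{3}$$

The left inequality follows from $\psi\ge0$ and the tangent at $T$, and the right one from $\log x\le x-1$.

For nonnegative vectors let $h(p,q)=\|\sqrt p-\sqrt q\|_2$. This is a metric, its square is convex, and $h^2\le\mathrm{KL}$ on distributions. We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum. Coordinate by coordinate, one sees that

$$q\le b\quad\Longrightarrow\quad h(p\wedge b,q)\le h(p,q). \tag{4}$$

### C. Complexity Hypotheses

Polynomial factors in running times include the lengths of rational parameters. The two hypotheses below are used only in lower bounds.

The *exponential time hypothesis* (ETH) excludes an algorithm for 3-SAT with $\nu$ variables running in time $2^{o(\nu)}$. The same then holds with $\nu$ the number of clauses [14].

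For a multigraph without loops, with $m$ vertices and maximum degree $d$, let $E(P)$ be the number of edges inside a vertex set $P$. Let $E_k=\max_{|P|=k}E(P)$.

*Hypothesis G:* There is a constant $g>0$ such that, given a multigraph and numbers $k$ and $\ell$, it is NP-hard to distinguish $E_k\ge\ell$ from $E_k\le\ell-gdm$.

This follows from the small-set expansion hypothesis [15]. That hypothesis gives a $\delta>0$ for which, on $d$-regular graphs with $k=\delta m$, it is NP-hard to distinguish $E_k\ge3dk/8$ from $E_k\le dk/8$. Thus $g=\delta/4$ works. The recent preprints [16], [17] address the NP-hardness of closely related gaps; we do not rely on them.

## III. Covering the Pools of a Single Node

A node with $m$ children has $2^m$ possible pools. We show that the distributions of the relevant pools are all close to a short list.

*Definition 1:* Let $c_1,\dots,c_m$ be nonzero count vectors with $n_1=\max_in_i$, and put $n=\sum_in_i$. A set $P\subset\{1,\dots,m\}$ is *$(\eta,\omega)$-regular* if

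$$1\in P,\qquad n_P\ge\eta n,\qquad n_i\mathrm{KL}(p_i\|p_P)\le\omega\quad\text{for all }i\in P.$$

*Theorem 1:* Let $\omega>0$ be rational and let $1/\eta$ be a positive integer. In time $\exp\exp(O(1/\eta))\,\mathrm{poly}(n,a)$ one can compute a list $\mathcal L$ of rational distributions such that every $(\eta,\omega)$-regular set $P$ satisfies

$$\min_{\theta\in\mathcal L}n_P\mathrm{KL}(p_P\|\theta)\le42\,\eta\omega\,(m-|P|).$$

*Remark 1:* The error is charged only to the children outside the pool. These become nodes of the tree, so their penalty can absorb it.

*Remark 2:* The length of the list is optimal. Let $m$ be even, let $c_i$ be the $i$th unit vector, and take $\omega=\lceil\log m\rceil$ and $\eta\le1/2$. Every set of size $m/2$ containing $1$ is regular, and $2^{\Omega(m)}$ of the resulting distributions are separated by a constant in total variation. When $\eta\log m$ is a small constant, Pinsker's inequality shows that each needs its own element of $\mathcal L$.

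We begin with a Euclidean statement, in the spirit of [11], [12].

*Lemma 1:* Let $u_1,\dots,u_m$ be rational vectors in a space with a rational inner product. Let $B=\sum_i\|u_i\|^2$ and $0<\delta\le1$. In time $\exp(O(\delta^{-3}))$ times a polynomial, one can compute a list $\mathcal W$ of rational vectors such that, for every $O\subset\{1,\dots,m\}$,

$$\min_{w\in\mathcal W}\|w-u_O\|^2\le2\delta|O|B.$$

*Proof of Lemma 1:* Start from the subspace $V=\{0\}$, and let $r_i$ be the component of $u_i$ orthogonal to $V$. If $\sum_{i,j}\langle r_i,r_j\rangle^2>\delta^2B^2$, then some $j$ satisfies $\sum_i\langle r_i,r_j\rangle^2>\delta^2B\|r_j\|^2$. Adding $u_j$ to $V$ decreases $\sum_i\|r_i\|^2$ by more than $\delta^2B$. This process therefore stops with $\dim V\le\delta^{-2}$. At that point the Cauchy–Schwarz inequality gives

$$\|r_O\|^2=\sum_{i,j\in O}\langle r_i,r_j\rangle\le\delta|O|B.$$

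If $|O|=k$, the projection of $u_O$ on $V$ has norm at most $\sqrt{kB}$. Cover the ball of that radius by a grid along a rational orthogonal basis of $V$, with steps between $\frac12\delta^{3/2}\sqrt{kB}$ and $\delta^{3/2}\sqrt{kB}$. The grid has $\exp(O(\delta^{-3}))$ points and squared error at most $\delta kB$. Let $\mathcal W$ consist of $0$ and these grids for $1\le k\le m$, and apply Pythagoras' theorem. □

*Proof of Theorem 1:* We separate each count vector into a bounded part, to which Lemma 1 applies, and a peak, whose mass will be small.

*Construction.* Choose a set $I$ that contains every $i$ with $n_ih^2(p_i,p_1)\le4\omega$ and no $i$ with $n_ih^2(p_i,p_1)>9\omega$. The margin allows this to be done in finite precision. Discard the letters outside the support of $c_I$, and put

$$\|x\|^2=\sum_y\frac{x(y)^2}{c_I(y)},\qquad M=\frac{3^{1/\eta}}\eta,\qquad q=p_1\wedge\frac{p_I}\eta .$$

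For $i\in I$ define

$$b_i=p_i\wedge Mp_I,\qquad u_i=n_i(b_i-q),\qquad f_i=n_i(p_i-b_i).$$

Thus $c_i=n_iq+u_i+f_i$ and $f_i\ge0$. Let $R=\{i\in I:|f_i|\le\eta\omega\}$. Apply Lemma 1 to $(u_i)_{i\in I}$ with $\delta=\eta^2/(200M)$. The list $\mathcal L$ consists of the distributions $v/|v|$, where

$$v=(c_R-jq-w)\vee\frac{\eta c_I}4,\qquad j\in\{0,\dots,n\},\quad w\in\mathcal W. \tag{5}$$

Since $1/\delta=\exp(O(1/\eta))$, the running time is as stated. Now fix a regular set $P$, and let $k=m-|P|$.

*Bounded parts.* Each $i\in P$ satisfies $h(p_i,p_P)\le\sqrt{\omega/n_i}$. As $1\in P$ and $n_1\ge n_i$, the triangle inequality gives $P\subset I$, and also

$$h(p_i,p_P)\le4\sqrt{\omega/n_i},\qquad i\in I.$$

Write $p_I$ as a mixture of $p_P$ and of the $p_i$ with $i\in I\setminus P$. Convexity gives

$$n_Ih^2(p_I,p_P)\le16\,\omega k. \tag{6}$$

From $n_P\ge\eta n_I$ we get $p_P\le p_I/\eta$, so (4) gives $h(q,p_P)\le h(p_1,p_P)\le\sqrt{\omega/n_1}$. Since $q\le Mp_I$, a second use of (4) gives

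$$h(b_i,q)\le h(p_i,q)\le5\sqrt{\omega/n_i},\qquad i\in I.$$

Finally, $(\sqrt{b_i}+\sqrt q)^2\le4Mp_I$, and therefore

$$\sum_{i\in I}\|u_i\|^2\le\sum_{i\in I}\frac{4Mn_i^2}{n_I}h^2(b_i,q)\le100M\omega. \tag{7}$$

*Peaks.* We have $Mp_I\ge3^{1/\eta}p_P$. Taking $T=3^{1/\eta}$ in (3), we find for $i\in P$

$$|f_i|\le n_i\sum_y\big(p_i(y)-Tp_P(y)\big)_+\le\frac{n_i\mathrm{KL}(p_i\|p_P)}{\log T}\le\eta\omega.$$

Hence $P\subset R$. The set $O=R\setminus P$ has at most $k$ elements, and

$$c_R-n_Oq-u_O=c_P+f_O,\qquad|f_O|\le\eta\omega k. \tag{8}$$

*Choice of the candidate.* By Lemma 1 and (7), some $w\in\mathcal W$ satisfies $\|w-u_O\|^2\le\eta^2\omega k$. Let $v$ be given by (5) with this $w$ and $j=n_O$, and let

$$z=(c_P+f_O)\vee\frac{\eta c_I}4.$$

By (8), $|z(y)-v(y)|\le|w(y)-u_O(y)|$ for every $y$. Since $v\ge\eta c_I/4$,

$$\sum_y\frac{(z(y)-v(y))^2}{v(y)}\le4\eta\omega k. \tag{9}$$

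Let $Y=\{y:c_P(y)<\eta c_I(y)/4\}$. On $Y$ we have $p_P<p_I/4$, and hence $p_I\le4(\sqrt{p_I}-\sqrt{p_P})^2$. By (6), the mass of $c_I$ on $Y$ is at most $64\omega k$. As $z\ge c_P$, we obtain

$$|z-c_P|\le|f_O|+\frac\eta4\sum_{y\in Y}c_I(y)\le17\eta\omega k. \tag{10}$$

*Divergence of the candidate.* For real numbers $0\le x\le z$ and $v>0$,

$$\frac{(x-v)^2}v\le2(z-x)+\frac{2(z-v)^2}v. \tag{11}$$

This is clear if $x\ge v$. Otherwise put $z'=\min(z,v)$, and use $(v-x)^2\le2(v-z')^2+2(z'-x)^2$ together with $(z'-x)^2\le v(z-x)$.

Using $\log x\le x-1$, then (3) and (9)–(11), we conclude that

$$\begin{aligned}n_P\mathrm{KL}\Big(p_P\Big\|\frac v{|v|}\Big)&=\sum_yc_P(y)\log\frac{c_P(y)}{v(y)}+n_P\log\frac{|v|}{n_P}\\&\le\sum_yv(y)\,\psi\Big(\frac{c_P(y)}{v(y)}\Big)\le(34+8)\,\eta\omega k.\qquad\square\end{aligned}$$

## IV. Selection of a Tree

We now apply Theorem 1 at every node.

*Theorem 2:* Given a sample and rational numbers $\kappa>0$ and $0<\epsilon\le1$, a deterministic algorithm finds $\hat{\mathcal S}\in\mathcal C_D$ with

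$$J_\kappa(\hat{\mathcal S})\le\min_{\mathcal S\in\mathcal C_D}J_{(1+\epsilon)\kappa}(\mathcal S)$$

in time $\exp\exp(O(1/\epsilon))\,\mathrm{poly}(N,D,a)$. In particular, polynomial time suffices for some $\epsilon=O(1/\log\log N)$.

*Remark 3:* The proof uses only that the counts of the children add up to those of their parent. It therefore also selects among the subtrees of the compacted suffix tree of [1, Sec. VII].

*Corollary 1:* There is a lossless code, with encoding and decoding time $\mathrm{poly}(N,D,a)$, whose length in nats on any text of $N$ letters, given the $D$ letters before it, is at most

$$\min_{\mathcal S\in\mathcal C_D}\left\{L(\mathcal S)+\Big(1+\frac{O(1)}{\log\log N}\Big)|\mathcal S|\Big(\frac{a-1}2\log N+2\log a+1\Big)\right\}+O(1).$$

The implied constants are absolute.

The pools of a competing tree need not be regular. The next lemma removes this obstacle.

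*Lemma 2:* Let $c_1,\dots,c_m$ be nonzero count vectors, let $J_i\le H(c_i)+\kappa$ be given costs, and define

$$F(P)=H(c_P)+\sum_{i\notin P}J_i.$$

In time $\exp\exp(O(1/\epsilon))$ times a polynomial, one can find $\hat P$ such that

$$F(\hat P)\le F(P)+\epsilon\kappa(m-|P|)\qquad\text{for all }P\subset\{1,\dots,m\}.$$

*Proof of Lemma 2:* We may assume that $1/\epsilon$ is an integer and that $n_1\ge\dots\ge n_m$. For a distribution $\theta$, let

$$P(\theta)=\{i:H(c_i)+n_i\mathrm{KL}(p_i\|\theta)\le J_i\}.$$

Applying (2) to $P(\theta)$, and then to an arbitrary $P$, gives

$$F(P(\theta))\le\sum_i\min\{H(c_i)+n_i\mathrm{KL}(p_i\|\theta),J_i\}\le F(P)+n_P\mathrm{KL}(p_P\|\theta). \tag{12}$$

For each $t$, apply Theorem 1 to $c_t,\dots,c_m$, with $\eta=\epsilon/126$ and a rational $\omega\in[2\kappa,3\kappa]$. Let $\hat P$ minimize $F$ among $\emptyset$ and the sets $P(\theta)$ obtained from these lists.

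For the analysis, let $(t,P)$ minimize

$$\Phi(t,P)=F(P)+\epsilon\kappa(m-t+1-|P|)$$

over $1\le t\le m+1$ and $P\subset\{t,\dots,m\}$. Since $t=1$ is allowed, it suffices to prove $F(\hat P)\le\Phi(t,P)$. This is immediate if $P=\emptyset$. Otherwise we show that $P$ is regular among $c_t,\dots,c_m$.

For $B\subset P$, apply (2) with $\theta=p_P$ to both $P$ and $P\setminus B$. Together with $J_i\le H(c_i)+\kappa$, this gives

$$F(P\setminus B)\le F(P)+\sum_{i\in B}\big[\kappa-n_i\mathrm{KL}(p_i\|p_P)\big]. \tag{13}$$

Comparing $(t,P)$ with $(t,P\setminus\{i\})$, we find $n_i\mathrm{KL}(p_i\|p_P)\le(1+\epsilon)\kappa\le\omega$ for all $i\in P$.

Next let $O=\{t,\dots,m\}\setminus P$. For $j\ge t$, put $\alpha_j=|P\cap[t,j]|$ and $\beta_j=|O\cap[t,j]|$. By (13),

$$\Phi(j+1,P\setminus[t,j])\le\Phi(t,P)+\kappa(\alpha_j-\epsilon\beta_j).$$

Hence $\alpha_j\ge\epsilon\beta_j$ for every $j$. The case $j=t$ shows that $t\in P$. With $n_{m+1}=0$, summation by parts gives

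$$n_P-\epsilon n_O=\sum_{j=t}^m(n_j-n_{j+1})(\alpha_j-\epsilon\beta_j)\ge0.$$

Thus $n_P\ge\frac\epsilon2(n_P+n_O)$, and $P$ is regular. Theorem 1 and (12) now yield

$$F(\hat P)\le F(P)+42\eta\omega|O|\le\Phi(t,P).\qquad\square$$

*Proof of Theorem 2:* Deleting nodes that are suffixes of no $x_i$ does not change $L$. We therefore consider only the at most $ND+1$ observed suffixes. For a subtree $T$ rooted at such a suffix $s$, define $J_\kappa(T)$ from the samples whose context ends in $s$.

Working up from depth $D$, we construct $\hat T_s$ such that

$$J_\kappa(\hat T_s)\le J_\kappa(T)+\epsilon\kappa(|T|-1) \tag{14}$$

for all $T$ rooted at $s$. At depth $D$, take $\hat T_s=\{s\}$.

At any other node, let $c_1,\dots,c_m$ be the counts of the observed children, and let $J_i$ be the costs of the subtrees already built for them. Inequality (14), applied to one-node trees, gives $J_i\le H(c_i)+\kappa$. Compute $\hat P$ by Lemma 2, and attach to $s$ the subtrees of the children outside $\hat P$. If $T$ has pool $P$ and subtrees $T_i$ for $i\notin P$, then

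$$\begin{aligned}J_\kappa(\hat T_s)=\kappa+F(\hat P)&\le\kappa+H(c_P)+\sum_{i\notin P}(J_i+\epsilon\kappa)\\&\le\kappa+H(c_P)+\sum_{i\notin P}\big(J_\kappa(T_i)+\epsilon\kappa|T_i|\big).\end{aligned}$$

This is (14). The output is $\hat T_\lambda$.

It remains to check that the comparisons can be made exactly. We may assume $\kappa\le Na$, since otherwise $\{\lambda\}$ is optimal. Run the algorithm with accuracy $\epsilon/3$ and a penalty $\kappa'\in[\kappa,(1+\epsilon/3)\kappa]$ for which $e^{\kappa'}$ is a rational number of polynomial length. The exponential of every finite cost compared is then a rational number of polynomial length. Since $J_\kappa\le J_{\kappa'}$ and $(1+\epsilon/3)^2\le1+\epsilon$, the conclusion is unchanged. □

*Proof of Corollary 1:* Describe a tree by one flag for each node and each letter, giving probability $1/a$ to the presence of a child. This costs at most $|\mathcal S|(1+\log a)$ nats. Then code the text with one Krichevsky–Trofimov estimator per cell. A cell with counts $c\ne0$ costs at most $H(c)+\frac{a-1}2\log|c|+\log a$ (see [18]). With arithmetic coding, the total is at most $J_\kappa(\mathcal S)+O(1)$ for $\kappa=\frac{a-1}2\log N+2\log a+1$. Choose the tree by Theorem 2, after rounding $\kappa$ slightly upward. □

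## V. Lower Bound for the Selection

Remark 2 limits only algorithms that use a covering list. We now consider arbitrary algorithms, and ask of them only that

$$J_\kappa(\hat{\mathcal S})\le(1+\epsilon)\min_{\mathcal S}J_\kappa(\mathcal S). \tag{15}$$

This is weaker than (1), because $L\ge0$.

*Theorem 3:* The following hold even when $D=1$, $\kappa=a-1$, and $a\le N+2$.

1) Minimizing $J_\kappa$ is NP-hard.
2) Under ETH and Hypothesis G, there is a constant $\alpha>0$ such that no algorithm achieves (15) for all $\epsilon$ in time $N^{O(\exp(\alpha/\epsilon))}$, and no polynomial-time algorithm achieves it for $\epsilon=\alpha/\log\log N$.

*Remark 4:* Under these hypotheses, both assertions of Theorem 2 are optimal up to the constants in the $O(\cdot)$.

The proof encodes a graph in a sample so that the penalty controls the size of the pool and the likelihood counts its edges.

*Lemma 3:* Consider a multigraph without loops, with $m$ vertices and maximum degree $d\ge1$. Let $w$ be its total number of vertices and edges. Let $1\le k\le m$, let $1/g$ be a positive integer, and let $t\ge\max(w,20/g)$ be an integer. One can build a sample of size $N=2dmt/g$, with $D=1$ and $a\le N+2$, that has the following property. Any tree satisfying (15) with

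$$\kappa=a-1,\qquad\epsilon=\frac{g^2}{10\log w}$$

yields a set $P'$ of $k$ vertices with $E(P')>E_k-gdm$. Both steps take time polynomial in $N$.

*Proof of Lemma 3:* Put $n=2dt/g$ and $\kappa_0=n(1+\log k)$. Choose an integer $\kappa$ within distance $1$ of $\kappa_0$, and let $a=\kappa+1$. Then $w\le a\le N+2$, so each vertex and each edge can be given its own letter.

Each vertex $i$ occurs $n$ times as a context. It is followed $t$ times by each incident edge, and the remaining $n-t\deg(i)$ times by the letter $i$. Only edge letters are shared between contexts. Writing $H(c)=|c|\log|c|-\sum_yc(y)\log c(y)$, we therefore get

$$H(c_P)-\sum_{i\in P}H(c_i)=n|P|\log|P|-\tau E(P),\qquad\tau=2t\log2.$$

After unobserved nodes are deleted, a tree is determined by its pool $P$ of vertices. Call it $\mathcal S_P$. Up to a constant independent of $P$,

$$J_{\kappa_0}(\mathcal S_P)=nk\,\psi(|P|/k)-\tau E(P). \tag{16}$$

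The function $x\mapsto k\psi(x/k)$ has its minimum $0$ at $k$, and its second derivative is at least $1/m$ on $(0,m]$. It is thus at least $(x-k)^2/(2m)$.

Suppose that $\mathcal S_P$ satisfies (15). The one-node tree shows that $\min J_\kappa\le mn\log w+\kappa\le2mn\log w$. Replacing $\kappa$ by $\kappa_0$ changes the difference between two costs by at most $m$. So $\mathcal S_P$ minimizes $J_{\kappa_0}$ to within

$$\Delta=2\epsilon mn\log w+m\le0.45\,gdmt.$$

Let $j=\big||P|-k\big|$. Comparing $P$ in (16) with a densest set of $k$ vertices gives

$$E(P)\ge E_k-\frac\Delta\tau+\frac{nj^2}{2m\tau}.$$

Add or remove $j$ vertices to obtain a set $P'$ of size $k$. At most $dj$ edges are lost, and

$$dj-\frac{nj^2}{2m\tau}\le\frac{d^2m\tau}{2n}\le0.35\,gdm.$$

Since $\tau\ge t$, we conclude that $E(P')\ge E_k-0.8\,gdm$. □

*Proof of Theorem 3:* For 1), apply Lemma 3 to a simple graph with $g=1/(dm)$ and the least admissible $t$. Then $E(P')=E_k$, which decides whether there is a clique of size $k$.

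For 2), take $g$ from Hypothesis G, decreased so that $1/g$ is an integer. A 3-SAT formula with $\nu$ variables reduces to a multigraph with $w=\nu^{O(1)}$. By Lemma 3, there is a constant $\alpha>0$ such that achieving (15) with $\epsilon=2\alpha/\log\nu$ decides the formula, for any admissible $t$.

With the least $t$ we have $N=\nu^{O(1)}$. The first running time in 2) would then be $\exp(O(\sqrt\nu\log\nu))$, contradicting ETH.

With $t=3^{\lceil\sqrt\nu\rceil}$, which is admissible for large $\nu$, we have $N=\exp(O(\sqrt\nu))$ and $\alpha/\log\log N\le2\alpha/\log\nu$. A polynomial-time algorithm would again contradict ETH. □

## VI. Aggregation of Incomplete Trees

We turn to the mixtures of [1]. The first $K$ samples train, in each cell of $\mathcal S$, the Laplace estimator $(c(y)+1)/(|c|+a)$. Call the resulting predictor $Q_{\mathcal S}$. The samples $z_{K+1},\dots,z_{N-1}$ form the validation set.

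The prior $\pi(\mathcal S)$ is proportional to $\gamma^{|\mathcal S|}$, with $\gamma$ chosen so that

$$\pi(\mathcal S)\ge(ea)^{-|\mathcal S|}. \tag{17}$$

The prior of [1] has this property [1, Lemma 1]. So does $\gamma=1/(ea)$: its normalizing constants satisfy $Z_D=\gamma(1+Z_{D-1})^a\le1/a$ by induction.

### A. Hardness of the Gibbs Estimator

The Gibbs estimator $G$ averages the predictors $Q_{\mathcal S}$ with weights proportional to

$$\pi(\mathcal S)\prod_{i=K+1}^{N-1}Q_{\mathcal S}(y_i\,|\,x_i)^\beta.$$

The selection rule of [1, Eq. (19)] returns a tree of largest weight.

*Theorem 4:* Let $D=1$, and let $\beta=\beta(N)\ge N^{-1/2}$ for large $N$. Given the training and validation sets, it is NP-hard to compute $G(y\,|\,x)$ within additive error $1/8$, and it is NP-hard to find a tree of largest weight. Under ETH, neither can be done in time $2^{o(a)}N^{O(1)}$.

*Remark 5:* The condition on $\beta$ covers the Bayesian mixture $\beta=1$ and the temperatures used in [1, Theorem 6].

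*Proof of Theorem 4:* In monotone 1-in-3 SAT, each clause is a set of three variables, and one seeks an *exact* set of variables, meeting every clause once. This problem is NP-complete [19]. The reduction from 3-SAT has linear size, so ETH excludes time $2^{o(u)}$, where $u$ is the number of clauses.

Assume that every variable occurs. Add one new variable and one clause containing only that variable. Let $U$ be the resulting set of clauses, and let $u$ and $m$ be the numbers of clauses and variables. The alphabet consists of the clauses, the variables, four letters $x_0,x_1,y_0,y_1$, and unused letters, with $a=4u+m+4=O(u)$. Put $\xi=1/(100u)$ and $T=4a/\xi$.

For each occurrence of a variable $i$ in a clause $y$, the training set has $T$ copies of $(i,y)$ and $T$ copies of $(i,y_0)$. This makes at most $6uT$ samples. It also has $100u^2T$ samples with context $x_1$, among which each clause has frequency $(1-2\xi)/(2u)$ and the remaining outputs are $y_1$. The validation set has $T'$ copies of $(x_0,y)$ for each $y\in U$.

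For a tree $\mathcal S$, put

$$\theta=Q_{\mathcal S}(\cdot\,|\,x_0),\qquad\sigma=2u\Big(\prod_{y\in U}\theta(y)\Big)^{1/u}\le2\theta(U).$$

Its weight is proportional to $\pi(\mathcal S)\sigma^{\beta uT'}$. If the cell containing $x_0$ has training data, then $\theta$ mixes their empirical distribution with the uniform one, and the latter has weight at most $a/T=\xi/4$. The uniform distribution gives $U$ mass at most $1/4$. There are four cases for this cell.

1) It has no training data. Then $\sigma=2u/a\le1/2$.
2) It contains $x_1$, which then supplies at least $3/4$ of its data. Hence $\sigma\le1-\xi$ and $\theta(y_0)\le0.13$. If it contains no variable, then also $\sigma\ge1-3\xi$.
3) It contains an exact set of variables and not $x_1$. Then $\sigma\ge1-\xi/4$ and $\theta(y_0)\ge0.49$.
4) It contains a nonempty set of variables that is not exact, and not $x_1$. Either some clause is missed while another is met, or the added clause is met once and another at least twice. Two values of $\theta$ on $U$ thus have ratio at least $3/2$, and averaging them multiplies their product by at least $25/24$. Since $\theta(U)\le1/2$, we get $\sigma\le(24/25)^{1/u}\le1-4\xi$.

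Call a tree *correct* if it is in case 3) when an exact set exists, or in case 2) when none exists. Every incorrect tree has $\sigma\le(1-\xi/2)\sigma_{\max}$. By (17), the total weight of the incorrect trees, divided by that of a tree attaining $\sigma_{\max}$, is at most

$$(ea)^{a+1}\exp(-\beta T'/200).$$

Since $N=K+uT'+1$, some $T'$ polynomial in $u$ makes this less than $0.01$.

A tree of largest weight is then correct. Moreover, $G(y_0\,|\,x_0)\ge0.48$ if an exact set exists, and $G(y_0\,|\,x_0)\le0.14$ otherwise. □

### B. Aggregation of Refined Trees

The risk bounds of [1] do not require these particular mixtures. Fix an integer $r\ge1$. At a node $s\in\mathcal S$ of depth less than $D$, let $i_1<\dots<i_k$ be the letters with $is\in\mathcal S$. Cut the alphabet after $i_r,i_{2r},\dots$, obtaining $\lfloor k/r\rfloor+1$ intervals, the last possibly empty. Divide the cell of $s$ according to the interval containing the letter that precedes $s$.

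Doing this at every node gives a partition $\Pi_r(\mathcal S)$ that refines the cells of $\mathcal S$. The numbers $k$ add up to $|\mathcal S|-1$, so

$$|\Pi_r(\mathcal S)|\le(1+1/r)|\mathcal S|. \tag{18}$$

Let $Q_{\mathcal S,r}$ be the Laplace estimator on this partition, trained on the first $K$ samples. For $0\le j<N-K$, form the Bayesian mixture of the $Q_{\mathcal S,r}$ with prior $\pi$, given the first $j$ validation samples. The *progressive mixture* $\hat Q_r$ is the average of these $N-K$ predictors. When the sample has law $P_N$, the risk of a predictor is, as in [1],

$$R(\hat Q)=\mathbf E\log\frac{P_N(Y_N\,|\,X_N,Z_1^{N-1})}{\hat Q(Y_N\,|\,X_N,Z_1^{N-1})}.$$

*Theorem 5:* The estimator $\hat Q_r$ can be evaluated in $a^r\,\mathrm{poly}(N,D,a)$ arithmetic operations. For every exchangeable $P_N$,

$$R(\hat Q_r)\le\inf_{\mathcal S\in\mathcal C_D,\,\theta}\left\{R(P_{\mathcal S,\theta})+|\mathcal S|\left(\Big(1+\frac1r\Big)\frac{a-1}{K+1}+\frac{1+\log a}{N-K}\right)\right\}.$$

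*Remark 6:* Without the factor $1+1/r$, this is the bound that is optimized over $K$ in [1, Theorem 4]. Already $r=1$ loses at most a factor two in the remainder.

*Remark 7:* Used as a minimization, the recursion below finds a partition $\Pi$ with $L(\Pi)+\kappa|\Pi|\le\min_{\mathcal S}J_{(1+1/r)\kappa}(\mathcal S)$, where $L(\Pi)$ is the sum of $H$ over its cells. Its cost is singly exponential in $r=1/\epsilon$. The double exponential of Theorem 3 is therefore due to requiring one pool per node.

*Proof of Theorem 5:* Consider the first $K+1$ samples, and predict each from the other $K$. The total loss of the Laplace estimator in a cell with counts $c$ is

$$\sum_yc(y)\log\frac{|c|+a-1}{c(y)}\le H(c)+a-1.$$

Each $P_{\mathcal S,\theta}$ is constant on the cells of $\Pi_r(\mathcal S)$, so its loss in that cell is at least $H(c)$. Summing over cells and using exchangeability, as in [1, Theorem 1], gives

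$$R(Q_{\mathcal S,r})\le R(P_{\mathcal S,\theta})+\frac{(a-1)|\Pi_r(\mathcal S)|}{K+1}.$$

Catoni's theorem ([20]; see [1, Theorem 3]) states that, for exchangeable data, the progressive mixture of finitely many estimators trained on $Z_1^K$ exceeds the risk of any one of them by at most $\log(1/\pi)/(N-K)$, where $\pi$ is its prior weight. With (17) and (18), this proves the risk bound.

Each Bayesian predictor is a ratio of two sums of the form

$$\sum_{\mathcal S\in\mathcal C_D}\gamma^{|\mathcal S|}\prod_{C\in\Pi_r(\mathcal S)}W(C).$$

Here $W(C)$ is the probability that the Laplace estimator of $C$ gives to the relevant validation samples in $C$, together with the query in the numerator. It is computable in polynomial time.

Let $\Gamma(s)$ be the corresponding sum over subtrees rooted at $s$. At depth $D$, $\Gamma(s)=\gamma W(\{s\})$. At smaller depth, let $W_s(I)$ be the value of $W$ on the contexts ending in $is$ with $i\in I$. Put $A_s(0)=1$ and, for $1\le j\le a$,

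$$A_s(j)=\sum_{l<j}A_s(l)\sum_{\substack{B\subset(l,j]\\|B|=r,\ j\in B}}W_s\big((l,j]\setminus B\big)\prod_{i\in B}\Gamma(is).$$

A set of children decomposes uniquely into consecutive groups of $r$, each ending at a cut, followed by a group of fewer than $r$. Therefore

$$\Gamma(s)=\gamma\sum_{l=0}^aA_s(l)\sum_{\substack{B\subset(l,a]\\|B|<r}}W_s\big((l,a]\setminus B\big)\prod_{i\in B}\Gamma(is).$$

These formulas have $O(a^{r+1})$ terms per node. At an unobserved node $W=1$, so $\Gamma$ depends only on the depth. It thus suffices to evaluate them at $O(ND)$ nodes. □

## VII. Conclusion

Incomplete context trees can be selected, and their risk bound attained, without enumerating the subsets of the alphabet. The likelihood and bias terms are unchanged, and only the cost per node is slightly inflated. For selection, the inflation is $O(1/\log\log N)$ in polynomial time, and this order is optimal under ETH and Hypothesis G.

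The constants in the selection algorithm are far too large for practical use. The recursion of Section VI-B is the natural one to implement: with $r=1$, it replaces $2^a$ terms per node by $O(a^2)$.
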